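# SCOD: The Price of a Universal Score Is Exactly 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective classification in the presence of out-of-distribution data (SCOD) is usually deployed and evaluated by thresholding one uncertainty score. The optimal selector of Franc, Paplham and Prusa, however, uses a different score at each true positive rate (TPR). We determine how much is lost by insisting on one score. First, for every data distribution there is a stochastic score whose SCOD risk is at most 4/3 times the optimum at all TPRs simultaneously, and no smaller constant is possible. A closed formula extends the result to ranges of TPRs and costs. Second, linear scores and the Softmax Information Retaining Combination (SIRC) can lose an unbounded factor, even with ideal inputs and tuning. Third, the factor 4/3 can be attained from data, against any class of selectors of finite VC dimension and without distributional assumptions, when the out-of-distribution portion of an unlabeled sample is known. The main proof rations the inputs among a continuum of linear selectors.

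**Keywords:** out-of-distribution detection · selective classification · uncertainty score · probably approximately correct learning

## 1 Introduction

A predictor that can abstain usually computes a scalar uncertainty score and leaves the threshold to its user. For out-of-distribution detection (OODD) this loses nothing, because the likelihood ratio $g$ of out-of-distribution (OOD) and in-distribution (ID) data is optimal at every threshold [1]. For selective classification it also loses nothing, because the conditional risk $r$ is optimal at every coverage [2]. These facts justify comparing methods by the area under a curve.

The SCOD problem [3] combines the two tasks and has inherited their methodology. Franc, Paplham and Prusa [4] proved that, for a target TPR $t$ and a relative cost $\alpha$, an optimal selector thresholds

$$r(x)+\frac{\alpha t}{1-\alpha}\,g(x).$$

They also proposed to evaluate a score by the area under its SCOD risk–TPR curve (AuSRT). Since the slope above depends on $t$, their theorem does not identify one score that is good along the whole curve. In fact, the optimal selectors at two TPRs can accept disjoint sets of inputs. This leaves open whether a good uncertainty score for SCOD exists at all. Our contributions are as follows.

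1. We prove that one score is always within a factor $4/3$ of the optimal SCOD risk at every TPR, and that this constant is exact. We also treat ranges of TPRs and costs.
2. We show that no constant factor holds for linear scores or for SIRC. We also identify the Bayes-optimal score for AuSRT.
3. We give a distribution-free learner whose score competes, up to the same factor, with the best selector of a given class at each TPR.

The proofs are in the Appendix.

## 2 The universal score problem and its optimal solution

### 2.1 Definitions

**Data distribution.** We use the setting of [4]. ID pairs follow $p_I(x,y)$ with a finite label set, and OOD inputs follow $p_O(x)$. Fix a classifier $h$ and a nonnegative loss $\ell$, and put

$$r(x)=\sum_y p_I(y\mid x)\,\ell(y,h(x)),\qquad g(x)=p_O(x)/p_I(x).$$

The Bayes classifier is optimal for all $t$ and $\alpha$ [4, Thm. 1]. With that choice of $h$, our results cover the joint optimization of classifier and selector. The symbol $\mathbb E$ denotes expectation under $p_I$.

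**Evaluation metrics.** A selector $c\colon\mathcal X\to[0,1]$ gives the probability of accepting an input. Rejecting all inputs with $p_I(x)=0$ never hurts, so outside Section 4 we assume that selectors do so. Then

$$\mathrm{tpr}(c)=\mathbb E[c],\qquad \mathrm{fpr}(c)=\mathbb E[gc],\qquad R_S(c)=\mathbb E[rc]/\mathrm{tpr}(c).$$

The SCOD risk is $R_\alpha(c)=(1-\alpha)R_S(c)+\alpha\,\mathrm{fpr}(c)$. Let $R^*_\alpha(t)$ be its infimum subject to $\mathrm{tpr}(c)\ge t$. With $\gamma=\alpha/(1-\alpha)$, a selector of TPR $t$ satisfies

$$R_\alpha(c)=\frac{1-\alpha}{t}\,\mathbb E[(r+\beta g)c],\qquad \beta=\gamma t. \tag{1}$$

**Scores and chains.** A stochastic score is a function $s(x,\omega)$ of the input and an independent random number $\omega$. Low scores are accepted first. Setting the threshold to reach TPR $t$, with random tie-breaking, gives a selector $c_t$. These selectors form a *chain*:

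$$c_t\le c_{t'}\quad\text{for }t\le t',\qquad \mathrm{tpr}(c_t)=t.$$

Conversely, every chain arises from the score $s(x,\omega)=\inf\{t:c_t(x)>\omega\}$, with $\omega$ uniform on $[0,1]$. We therefore identify scores with chains.

**Definition 1 (Competitive score).** A *window* is a set of operating points

$$W=\{(t,\alpha): t>0,\ t_0\le t\le t_1,\ \alpha_0\le\alpha\le\alpha_1\},$$

where $0\le t_0\le t_1\le1$, $t_1>0$ and $0<\alpha_0\le\alpha_1<1$. A score is *$C$-competitive on $W$* if $R_\alpha(c_t)\le C\,R^*_\alpha(t)$ for all $(t,\alpha)\in W$.

The curve in [4] allows the threshold to overshoot the target TPR when that lowers the risk. For a fixed cost, this does not change what scores can achieve.

**Lemma 1.** *For every $\alpha$ and every chain $(c_t)$, there is a chain $(c'_t)$ with $R_\alpha(c'_t)\le\min_{t'\ge t}R_\alpha(c_{t'})$ for all $t\in(0,1]$.*

### 2.2 The price of a universal score

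For a window, write $\gamma_i=\alpha_i/(1-\alpha_i)$, $\rho=t_0/t_1$ and $\Gamma=\gamma_1/\gamma_0$. Define

$$\Pi(\rho,\Gamma)=\frac{(1+\sqrt\Gamma)^2}{1+\rho+2\sqrt\Gamma}=1+\frac{\Gamma-\rho}{1+\rho+2\sqrt\Gamma}. \tag{2}$$

**Theorem 1.** *For every $p_I$, $p_O$, $h$, $\ell$ and window $W$, there is a stochastic score that depends on $x$ only through $(r(x),g(x))$ and is $\Pi(\rho,\Gamma)$-competitive on $W$. In particular, for each $\alpha\in(0,1)$, one score satisfies*

$$R_\alpha(c_t)\le\tfrac43\,R^*_\alpha(t)\qquad\text{for all }t\in(0,1].$$

**Theorem 2.** *Suppose that $t_0+t_1\le1$ or $t_0=t_1<1$. For every $C$ with $1\le C<\Pi(\rho,\Gamma)$, there is a SCOD instance on which no stochastic score is $C$-competitive on $W$. It has at most four inputs, two labels, the 0/1 loss and the Bayes classifier.*

The table lists some cases.

| TPR range | Cost range | Factor | Proved optimal |
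|---|---|---|---|
| $(0,1]$ | one value | $4/3$ | yes |
| $[0.1,0.9]$ | one value | $9/7$ | yes |
| $[0.8,1]$ | one value | $20/19$ | no |
| $(0,1]$ | $[1/3,2/3]$ | $9/5$ | yes |
| $\{0.95\}$ | $[1/3,2/3]$ | $3/2$ | yes |

The second row has a simple extremal instance. Let $\alpha=1/2$. One input has ID mass $0.1$ and $(r,g)=(0,1)$. Another has ID mass $0.9$ and $(r,g)=(0.18,0)$. The remaining OOD mass lies outside the ID support. The optimal selector accepts only the first input at TPR $0.1$, and only the second at TPR $0.9$. A score cannot withdraw an acceptance as its threshold grows, so it must compromise.

Randomization is often unnecessary. If some function of $x$ is uniform and independent of $(r,g)$ under $p_I$, it can replace $\omega$ in Theorem 1 without changing any of the three metrics.

### 2.3 Relation to existing OODD and SCOD strategies

**Linear scores and SIRC.** A natural way to get one score from [4] is to freeze the slope. This gives $r+vg$ with $v\in[0,\infty]$, where $v=\infty$ means $g$ alone. SIRC [3], supplied with the ideal confidence $1-r$ and its upper bound 1, ranks inputs by $r(x)\bigl(1+e^{-b(s_2(x)-a)}\bigr)$ for a secondary score $s_2$.

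**Theorem 3.** *Fix $\alpha\in(0,1)$ and $0<t_0\le t_1$, and let $L=\sqrt{t_1/t_0}$. The linear score with slope $\gamma\sqrt{t_0t_1}$ is $L$-competitive on $[t_0,t_1]$. If $t_1\le1/3$, there is an instance on which every linear score, with any tie-breaking, loses a factor of at least $L/3$. The same holds for SIRC with any $a$, $b$ and $s_2$.*

Thus linear selectors are optimal at each operating point, but the loss of the best linear score is unbounded over the whole curve.

**The AuSRT metric.** The population version of the metric of [4] is

$$\mathrm{AuSRT}=\int_0^1\min_{t'\ge t}R_\alpha(c_{t'})\,dt.$$

**Theorem 4.** *Let $k(r,g,u)=(1-\alpha)\,r\ln(1/u)+\alpha\,g\,(1-u)$. The minimum AuSRT over stochastic scores equals the minimum of $\mathbb E\,k(r,g,U)$ over couplings of $(r,g)$ with a uniform variable $U$ on $(0,1]$. It is at most $\frac43\int_0^1R^*_\alpha(t)\,dt$. It is attained by a score $U$ that satisfies, almost surely and for some function $\psi$ of one variable,*

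$$U\in\operatorname*{Argmin}_{u\in(0,1]}\bigl[k(r(x),g(x),u)-\psi(u)\bigr].$$

## 3 Construction of the universal score

This section treats finitely many inputs $i=1,\dots,n$ with ID masses $p_i>0$. The general case follows by a limit.

**Agents.** At TPR $t$, consider a continuum of agents $u\in(0,t]$. Each agent chooses a probability vector over the inputs, and the accepted ID mass is the integral of these vectors. Agent $u$ has a slope $v(u)>0$ and prefers inputs with small $r_i+v(u)g_i$. Write $j\prec_u i$ for this preference, with ties broken by index.

**Quotas.** Together, the agents may take at most $p_i$ from input $i$. We enforce this by a quota $q_i\in[0,1]$ that is *the same for all agents*. An agent fills its demand in order of preference. Its remaining demand on reaching $i$, and the amount it takes, are

$$D_i(u,q)=\Bigl(1-\sum_{j\prec_u i}q_j\Bigr)_+,\qquad \nu_i(u,q)=\min\{q_i,D_i(u,q)\}.$$

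**Algorithm 1 (Rationing).** The input is a strictly increasing schedule $v\colon(0,1]\to(0,\infty)$. For each $t\in(0,1]$:

1. Define $F_t\colon[0,1]^n\to[0,1]^n$ by
$$F_t(q)_i=\max\Bigl\{z\in[0,1]:\int_0^t\min\{z,D_i(u,q)\}\,du\le p_i\Bigr\}.$$
2. Let $q^t$ be the greatest fixed point of $F_t$.
3. Set $c_t(i)=p_i^{-1}\int_0^t\nu_i(u,q^t)\,du$.

As $t$ grows, an agent gives up part of an input only when that input is fully accepted. This makes the selectors nested. Since all agents face the same quotas, their costs are tangents to one concave function.

**Lemma 2.** *Algorithm 1 is well defined and returns a chain. For each $t$ there is a nonnegative, nondecreasing, concave, piecewise linear function $\varphi_t$ on $[0,\infty)$ with the following properties. For every $\alpha\in(0,1)$ and $\beta=\gamma t$,*

$$\frac{R^*_\alpha(t)}{1-\alpha}\ge\varphi_t(\beta),\qquad
\frac{R_\alpha(c_t)}{1-\alpha}=\frac1t\int_0^t\bigl[\varphi_t(v(u))+(\beta-v(u))\,\varphi_t'(v(u))\bigr]du. \tag{3}$$

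**The constant 4/3.** Take $v(u)=3\gamma u$, which is three times the optimal slope at TPR $u$. Write $\varphi=\varphi_t$. Integration by parts turns the right side of (3) into

$$\frac1{3\beta}\Bigl[2\int_0^{3\beta}\varphi-2\beta\varphi(3\beta)-\beta\varphi(0)\Bigr]\le\frac2{3\beta}\int_0^{2\beta}\varphi\le\frac43\,\varphi(\beta).$$

The first inequality uses monotonicity and $\varphi(0)\ge0$. The second is Jensen's inequality. Appendix B gives the schedule for a general window.

**Computational requirements.** On a finite grid of operating points, nestedness, the TPR equalities and the bounds of Theorem 1 are linear constraints on the numbers $c_t(i)$. Theorem 1 shows that they are feasible, so a competitive chain can be found by linear programming.

## 4 A universal score is PAC learnable up to the factor 4/3

We now drop the assumption that $r$ and $g$ are known. As in the POSCOD method of [4], the learner receives a labeled ID sample and an unlabeled sample from $\pi p_O+(1-\pi)p_I$. We assume that $\pi\in(0,1]$ is known and that $\ell\le1$. The classifier $h$ and the cost $\alpha$ are fixed. We make the usual measurability assumptions of VC theory.

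**Theorem 5.** *Let $\mathcal C$ be a class of deterministic selectors with VC dimension $d$, and let $\varepsilon,\delta\in(0,1)$. There is a learner that uses*

$$O\Bigl(\pi^{-2}\bigl(d\,\varepsilon^{-2}+\varepsilon^{-9}\log(2/\delta)\bigr)\Bigr)$$

*examples and returns one stochastic score with a threshold for each $t\in(\varepsilon,1]$. For every $p_I$ and $p_O$, with probability at least $1-\delta$, the resulting selectors satisfy, for all these $t$,*

$$\mathrm{tpr}(\hat c_t)\ge t-\varepsilon,\qquad
R_\alpha(\hat c_t)\le\frac43\inf_{c\in\mathcal C:\ \mathrm{tpr}(c)\ge t}R_\alpha(c)+\frac\varepsilon t.$$

*No constant below $4/3$ is possible with any finite sample sizes, even when $|\mathcal C|=2$.*

The learner first extracts a finite list of selectors from $\mathcal C$. It then merges them into one score, in time polynomial in the sample size. The merging step only evaluates the listed selectors and needs no model for $r$ or $g$.

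## 5 Relation to existing literature

Xia and Bouganis [3] introduced SCOD and SIRC. Optimal selectors for several formulations were derived in [4–6], each for a fixed operating point. Heng and Soh [7] obtain selective classifiers from likelihood ratios, and Li et al. [8] propose metrics for systems that keep two scores. I know of no earlier bound on the loss from using one score at all operating points of the SCOD problem of [4].

Nested solutions that are competitive at every size have been studied for other problems, including medians [9] and matchings [10]. Our construction borrows equal quotas from the uniform rationing rule [11] and fractional deferred acceptance [12]. Its use of Tarski's theorem [13] follows the fixed-point approach to stable matchings [14]. The decomposition of concave costs into functions $\min\{v,\theta\}$ is standard in simultaneous optimization [15]. The new step is Lemma 2, in which equal quotas give both nestedness and a common concave cost function.

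Theorem 4 applies Kantorovich duality [16] to a transport problem from two dimensions to one. Nestedness in such problems is studied in [17], and logarithmic rank weights for the risk–coverage area appear in [18]. The partition in the proof of Theorem 5 uses the split-and-merge method of [19], as in omniprediction [20]. Omnipredictors for constrained problems [21] are post-processed separately for each task. Theorem 1 is what allows one ordering to serve all TPRs.

## 6 Conclusions

OOD detection and selective classification each have a score that is optimal at all thresholds. SCOD does not, and the worst-case price of using one score is exactly $4/3$. The same factor is attainable in distribution-free learning, whereas linear scores and SIRC attain no constant factor. Two quantitative questions remain open. For windows with $t_0<t_1$ and $t_0+t_1>1$, formula (2) is proved only as an upper bound. The dependence on $\varepsilon$ in Theorem 5 has not been optimized.

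# Appendix

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The function $f(t)=R_\alpha(c_t)$ is continuous on $(0,1]$, because $\mathbb E|c_t-c_{t'}|=|t-t'|$ and $r,g$ are integrable. Let $m(t)=\min_{t'\ge t}f(t')$. The set $\{f>m\}$ is a union of disjoint open intervals $(a,b)$. On each of them $m=f(b)$, and either $a=0$ or $f(a)=f(b)$.

On each such interval, let $c'_t$ interpolate linearly between $c_a$ and $c_b$, with $c_0=0$. Elsewhere let $c'_t=c_t$. This is a chain. On $[a,b]$,

$$tR_\alpha(c'_t)=(1-\alpha)\,\mathbb E[rc'_t]+\alpha t\,\mathbb E[gc'_t].$$

Both expectations are affine in $t$ and the second is nondecreasing, so the right side is convex. It equals $tf(b)$ at both endpoints. Hence $R_\alpha(c'_t)\le f(b)=m(t)$ on $(a,b)$. ∎

**Proof of Lemma 2.** Tarski's theorem states that an order-preserving map $F$ of a complete lattice has a greatest fixed point, namely $\sup\{q:q\le F(q)\}$.

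*Existence.* Raising $q$ lowers every $D_i(u,q)$ and therefore raises $F_t(q)$. So $q^t$ exists. If $t\le t'$, then $F_{t'}\le F_t$. This gives $q^{t'}\le F_t(q^{t'})$, and hence $q^{t'}\le q^t$. The value $z=\min\{1,p_i/t\}$ is always feasible in the definition of $F_t$, so

$$q^t_i\ge\min\{1,p_i/t\}\ge p_i. \tag{4}$$

*Chain property.* By (4), $\sum_iq^t_i\ge1$. Thus every $\nu(u,q^t)$ sums to 1, and $\mathrm{tpr}(c_t)=t$. We claim that

$$p_ic_t(i)=\min\Bigl\{p_i,\int_0^tD_i(u,q^t)\,du\Bigr\}. \tag{5}$$

If the integral is at most $p_i$, then $q^t_i=1$ and $\nu_i=D_i$. Otherwise, continuity in $z$ makes the constraint defining $F_t(q^t)_i$ tight. This proves (5), which shows that $c_t\le1$. As $t$ grows, $q^t$ decreases, so both the integrand and the range of integration in (5) increase. Hence $c_t$ is nondecreasing in $t$.

*Risk.* Define

$$\varphi_t(v)=\min\Bigl\{\sum_i\nu_i(r_i+vg_i):\ 0\le\nu\le q^t,\ \sum_i\nu_i=1\Bigr\}.$$

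This is a minimum of finitely many affine functions with nonnegative coefficients, so it has the stated shape.

Let $c$ be a selector with TPR $t'\ge t$. By (4), the vector $\nu_i=p_ic(i)/t'$ is feasible. Therefore

$$\varphi_t(\gamma t)\le R_S(c)+\gamma\,\frac t{t'}\,\mathrm{fpr}(c)\le\frac{R_\alpha(c)}{1-\alpha},$$

which is the first part of (3).

The vector $\nu(u,q^t)$ fills the cheapest coordinates first, so it attains the minimum at $v=v(u)$. The affine function $\Lambda_u(v)=\sum_i\nu_i(u,q^t)(r_i+vg_i)$ thus lies above $\varphi_t$ and touches it at $v(u)$. For all but finitely many $u$, the function $\varphi_t$ is differentiable at $v(u)$, and $\Lambda_u$ is its tangent there. By (1), $R_\alpha(c_t)/(1-\alpha)=t^{-1}\int_0^t\Lambda_u(\beta)\,du$. This is the second part of (3). ∎

## B Proof of Theorem 1

Put $\epsilon=\Pi(\rho,\Gamma)-1$ and $\beta_1=\gamma_1t_1$. If $\epsilon=0$, the window is a single point, and the score $r+\beta_1g$ is optimal [4, Thm. 2]. Assume $\epsilon>0$.

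**Finitely many inputs.** This part uses only $r,g\ge0$. Apply Lemma 2 with

$$v(u)=\frac{\beta_1u}{u+\epsilon t_1}.$$

Fix $(t,\alpha)\in W$ and let $\beta=\gamma t\le\beta_1$. Write

$$\varphi_t(v)=A+Bv+\sum_jw_j\min\{v,\theta_j\},\qquad A,B,w_j\ge0,\quad\theta_j>0.$$

The right side of the identity in (3) is linear in $\varphi_t$, and it maps $A+Bv$ to $A+B\beta$. It is therefore enough to treat one function $\min\{v,\theta\}$. Its tangent at $v(u)$, evaluated at $\beta$, equals $\beta$ if $v(u)<\theta$ and $\theta$ if $v(u)>\theta$.

Let $\xi$ be the length of $\{u\in(0,t]:v(u)<\theta\}$. Then $\xi=t$ if $\theta\ge\beta_1$, and otherwise

$$\xi=\min\Bigl\{t,\frac{\epsilon t_1\theta}{\beta_1-\theta}\Bigr\}.$$

We must show that

$$\beta\xi+\theta(t-\xi)\le(1+\epsilon)\,t\min\{\beta,\theta\}. \tag{6}$$

This is clear for $\theta=\beta$.

*Case $\theta<\beta$.* Inequality (6) reads $(\beta-\theta)\xi\le\epsilon t\theta$. It follows from the formula for $\xi$ and

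$$\frac{\beta-\theta}t=\gamma-\frac\theta t\le\gamma_1-\frac\theta{t_1}=\frac{\beta_1-\theta}{t_1}.$$

*Case $\theta>\beta$.* Inequality (6) reads $(\theta-\beta)(t-\xi)\le\epsilon t\beta$, which is trivial if $\xi=t$. Otherwise $\theta<\beta_1$, and (6) is equivalent to $t\le\epsilon H(\theta)$, where

$$H(\theta)=\frac{t_1\theta}{\beta_1-\theta}+\frac{t\beta}{\theta-\beta}=-t_1+\frac{t_1\beta_1}{\beta_1-\theta}+\frac{t\beta}{\theta-\beta}.$$

By the Cauchy–Schwarz inequality,

$$H(\theta)\ge-t_1+\frac{(\sqrt{t_1\beta_1}+\sqrt{t\beta})^2}{\beta_1-\beta}
=t\,\frac{1+t/t_1+2\sqrt{\gamma_1/\gamma}}{\gamma_1/\gamma-t/t_1}
=\frac{t}{\Pi(t/t_1,\gamma_1/\gamma)-1}, \tag{7}$$

with equality for one $\theta\in(\beta,\beta_1)$. The function $\Pi$ decreases in its first argument and increases in its second. The last denominator is thus at most $\epsilon$, which proves (6).

**General distributions.** Let $\mathcal G_n$ be increasing finite $\sigma$-algebras that generate $\sigma(r,g)$. The conditional expectations $r_n=\mathbb E[r\mid\mathcal G_n]$ and $g_n=\mathbb E[g\mid\mathcal G_n]$ converge to $r$ and $g$ in $L^1$. Apply the finite result to the atoms of $\mathcal G_n$ that have positive mass, and call the resulting chain $(c^n_t)$.

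For any selector $c$, the selector $\bar c_n=\mathbb E[c\mid\mathcal G_n]$ has the same TPR. Also $\mathbb E[r\bar c_n]=\mathbb E[r_nc]\to\mathbb E[rc]$, and likewise for $g$. Consequently,

$$\limsup_nR_\alpha(c^n_t)\le\Pi(\rho,\Gamma)\,R^*_\alpha(t)\qquad\text{for all }(t,\alpha)\in W. \tag{8}$$

Choose a subsequence along which $c^n_t$ converges weakly in $L^2(\sigma(r,g))$ for every rational $t$. After modification on a null set, the limits take values in $[0,1]$, are nondecreasing in $t$ and have mean $t$. For real $t$, let $c_t$ be the supremum of these limits over rationals below $t$. This is a chain that depends only on $(r,g)$.

Since $\mathbb E|c^n_t-c^n_{t'}|=|t-t'|$, we have $\mathbb E[fc^n_t]\to\mathbb E[fc_t]$ for every $t$ and every bounded $f$. The selectors are uniformly bounded, so this extends to integrable $f$. Taking $f=r$ and $f=g$ in (8) completes the proof. ∎

## C Proof of Theorem 2

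If $t_0=0$, pass to a subwindow with TPR range $[t',t'']$, where $t''\le1/2$ and $t'/t''>0$ is small enough that $C<\Pi(t'/t'',\Gamma)$. We may thus assume $t_0>0$.

Let $\beta_i=\gamma_it_i$. Since $\Pi>1$, we have $\beta_0<\beta_1$. Choose $\theta\in(\beta_0,\beta_1)$ giving equality in (7) for $(t,\beta)=(t_0,\beta_0)$. Put

$$m_0=\min\{t_0,1-t_1\},\qquad m_1=m_0+t_1-t_0.$$

Under either hypothesis, $m_0>0$, $m_0/m_1=t_0/t_1$ and $m_1\le1-t_0$. For a small $\kappa>0$, consider the following inputs.

| Input | ID mass | $r$ | $g$ |
|---|---|---|---|
| $F$ | $t_0-m_0$ | $0$ | $0$ |
| $X$ | $m_0$ | $0$ | $\kappa$ |
| $Z$ | $1-t_0$ | $\kappa\theta$ | $0$ |

The remaining OOD mass is placed on a fourth input of ID mass zero. For $\kappa\theta\le1/2$, these values of $r$ are Bayes errors of a binary problem.

Measure $\mathbb E[(r+\beta_ig)c]$ in units of $\kappa$. At $(t_0,\alpha_0)$, accepting $F$ and $X$ costs $\beta_0m_0$. At $(t_1,\alpha_1)$, accepting $F$ and mass $m_1$ of $Z$ costs $\theta m_1$.

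Suppose that a chain is $C$-competitive, and let $x_i$ be the mass it accepts from $X$ at TPR $t_i$. It accepts at least $m_i-x_i$ from $Z$, so its cost is at least $\beta_ix_i+\theta(m_i-x_i)$. By (1),

$$(\theta-\beta_0)(m_0-x_0)\le(C-1)\beta_0m_0,\qquad(\beta_1-\theta)\,x_1\le(C-1)\theta m_1.$$

Nestedness gives $x_0\le x_1$, so

$$m_0\le(C-1)\Bigl[\frac{m_1\theta}{\beta_1-\theta}+\frac{m_0\beta_0}{\theta-\beta_0}\Bigr].$$

Multiplying by $t_0/m_0=t_1/m_1$ yields $t_0\le(C-1)H(\theta)=(C-1)\,t_0/(\Pi(\rho,\Gamma)-1)$. This contradicts $C<\Pi(\rho,\Gamma)$. ∎

## D Proof of Theorem 3

Put $\beta_i=\gamma t_i$ and $\theta=\sqrt{\beta_0\beta_1}$, so that $L=\theta/\beta_0=\beta_1/\theta$.

Scaling a selector down preserves $R_S$ and does not raise the FPR, so the optimum may be sought at TPR exactly $t$. Among such selectors, thresholding $r+\theta g$ minimizes $\mathbb E[(r+\theta g)c]$. The upper bound now follows from (1) and

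$$\min\{1,\beta/\theta\}\,(r+\theta g)\le r+\beta g\le\max\{1,\beta/\theta\}\,(r+\theta g).$$

For the lower bound, take three inputs $X,Y,Z$ of ID mass $1/3$ each. Their values of $(r,g)$ are $\kappa(0,1)$, $\kappa(\theta/3,1/3)$ and $\kappa(\theta,0)$. Complete the instance as in Appendix C.

The inputs $X$ and $Z$ have equal linear scores only at slope $\theta$, where $Y$ has a strictly smaller score. Hence they are never both minimizers. Up to TPR $1/3$, only minimizers are accepted. Measure risks in units of $(1-\alpha)\kappa$.

- If $X$ is not a minimizer, the risk at $t_0$ is at least $\theta/3$, while the optimum is at most $\beta_0$.
- If $Z$ is not a minimizer, the risk at $t_1$ is at least $\beta_1/3$, while the optimum is at most $\theta$.

In both cases the ratio is at least $L/3$. The SIRC score is zero at $X$ and positive at $Y$ and $Z$, so the second case applies to it. ∎

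## E Proof of Theorem 4

For every chain, AuSRT is at most $\int_0^1R_\alpha(c_t)\,dt$. By Lemma 1, the two quantities have the same infimum over chains. It thus suffices to minimize the latter.

Chains correspond to couplings of $x$ with a uniform variable $U$, through $c_t(x)=\Pr(U\le t\mid x)$. By Tonelli's theorem,

$$\int_0^1R_\alpha(c_t)\,dt=\mathbb E\int_U^1\Bigl[\frac{(1-\alpha)r}t+\alpha g\Bigr]dt=\mathbb E\,k(r,g,U).$$

Theorem 1 gives the stated upper bound, which is finite.

We use the following form of Kantorovich duality [16, Thms. 4.1 and 5.10(ii)]. Let $k(z,u)$ be a continuous nonnegative cost on a product of Polish spaces, with finite optimal transport cost. Then an optimal coupling exists, and there are functions $\chi,\psi$ with values in $[-\infty,\infty)$ such that $\chi(z)+\psi(u)\le k(z,u)$ everywhere, with equality almost surely under that coupling. Applying this with $z=(r,g)$ and $u\in(0,1]$ proves the remaining claims. ∎

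## F Proof of Theorem 5

Let $e=1/\lceil21/\varepsilon\rceil$. Define the measures $P_1=p_I$, $P_2=r\,p_I$ and $P_3=p_O$ on $\mathcal X$, and write $P_i(c)=\int c\,dP_i$. The ID sample gives estimates of $P_1$ and $P_2$. We estimate $P_3$ by subtracting $1-\pi$ times the empirical ID measure from the empirical unlabeled measure and dividing by $\pi$.

**Step 1: a finite list.** By VC uniform convergence, $O((d+\log(2/\delta))/(\pi e)^2)$ examples estimate all $P_i(c)$, $c\in\mathcal C$, within $e$, with probability at least $1-\delta/2$. Divide $\mathbb R^3$ into cubes of side $e$, and keep one selector for each cube that contains an estimated triple. The resulting list $\mathcal C_0$ has $O(e^{-3})$ members. The true triple of every $c\in\mathcal C$ is within $3e$, in each coordinate, of that of a member of $\mathcal C_0$.

**Step 2: a small partition.** Let $M=P_1+P_3$, which has total mass 2. For a finite partition $\mathcal P$, let $\eta^{\mathcal P}$ equal $(P_1(A),P_2(A),P_3(A))/M(A)$ on each cell $A$, with $0/0=0$. Define the energy

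$$\mathcal E(\mathcal P)=\int\|\eta^{\mathcal P}\|_2^2\,dM\in[0,4].$$

If $\mathcal P'$ refines $\mathcal P$, orthogonality of conditional expectations gives

$$\mathcal E(\mathcal P')-\mathcal E(\mathcal P)=\int\|\eta^{\mathcal P'}-\eta^{\mathcal P}\|_2^2\,dM. \tag{9}$$

Start with the trivial partition. Write $\mathcal P\vee c$ for $\mathcal P$ split by the value of $c$. In each round, use fresh samples to estimate the three masses of all cells of $\mathcal P\vee c$, for every $c\in\mathcal C_0$. Replace negative estimates by zero. We require total $\ell_1$ error at most $e^2/100$ for each $c$.

A cell with masses $p=(p_1,p_2,p_3)$ contributes $\|p\|_2^2/(p_1+p_3)$ to the energy. On the cone $0\le p_2\le p_1$, $p_3\ge0$, all partial derivatives of this function lie in $[-2,2]$. Hence the estimates give the energy of $\mathcal P\vee c$, and of each of its coarsenings, within $0.02e^2$.

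If no $c$ has an estimated energy gain above $e^2/4$, stop. Otherwise split by such a $c$, and then merge the cells whose estimated vectors $\eta$ lie in the same cube of side $e/10$. This leaves $O(e^{-3})$ cells.

The estimated measure $M$ has total mass at most 3. By (9) for the estimated measures, merging loses at most $0.09e^2$ of estimated energy. The true energy therefore grows by at least $(0.25-0.09-0.04)e^2$, and there are $O(e^{-2})$ rounds.

A distribution on $N$ cells is estimated within $\tau$ in $\ell_1$, with failure probability $\delta'$, from $O((N+\log(1/\delta'))/\tau^2)$ examples. The same holds for the loss-weighted masses. A union bound over rounds and selectors shows that $O(\pi^{-2}e^{-9}\log(2/\delta))$ examples suffice in total, with failure probability $\delta/2$.

At termination, every true gain is at most $0.29e^2$. For $c\in\mathcal C_0$, let $\bar c$ be its $M$-average on each cell. By the Cauchy–Schwarz inequality and (9),

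$$|P_i(c)-P_i(\bar c)|=\Bigl|\int c\,(\eta_i^{\mathcal P\vee c}-\eta_i^{\mathcal P})\,dM\Bigr|\le\sqrt{2\cdot0.29e^2}\le e.$$

Let $\hat P_i$ be estimates from the last round, restricted to $\mathcal P$. Together with Step 1, we find that every $c\in\mathcal C$ has a cellwise constant selector $\bar c$ with

$$|\hat P_i(\bar c)-P_i(c)|\le5e,\qquad i=1,2,3. \tag{10}$$

**Step 3: the score.** Put $J_t(c)=(1-\alpha)P_2(c)+\alpha tP_3(c)$, and define $\hat J_t$ from the estimates. Let $\hat V(t)$ be the minimum of $\hat J_t$ over cellwise constant selectors with $\hat P_1(c)=t$.

Reject the cells with $\hat P_1=0$, and apply the finite case of Theorem 1 to the others. It gives nested selectors $b_1\le\dots\le b_{1/e}$ with

$$\hat P_1(b_j)=je,\qquad\hat J_{je}(b_j)\le\tfrac43\hat V(je).$$

A linear program finds them. They are the threshold selectors of the score $\min\{j:b_j(x)>\omega\}$. For $t>\varepsilon$, set $\hat c_t=b_j$ with $j=\lfloor t/e\rfloor-5$. Then $t-6e<je\le t-5e$, and so $\mathrm{tpr}(\hat c_t)\ge t-7e$.

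Let $c\in\mathcal C$ have TPR $t'\ge t$. By (10), the selector $(t/t')\bar c$ has estimated TPR at least $t-5e\ge je$, and its value of $\hat J_t$ is at most $tR_\alpha(c)+5e$. Scaling it down gives $\hat V(je)\le tR_\alpha(c)+5e$. Since $R_S\le1$,

$$tR_\alpha(\hat c_t)\le J_t(\hat c_t)+7e\le\hat J_{je}(b_j)+14e\le\tfrac43\,tR_\alpha(c)+21e.$$

As $21e\le\varepsilon$, this proves the upper bound.

**Optimality.** Suppose that a constant $C$ with $1\le C<4/3$ were possible. Choose $0<t_0<t_1$ with $t_0+t_1=1$ and $C<\Pi(t_0/t_1,1)$. Take the instance of Appendix C, and let $\mathcal C$ consist of the indicators of $X$ and $Z$. These are the two comparators used there.

For each small $\varepsilon$, the learner yields two pointwise comparable selectors that meet the guarantee at $t_0$ and $t_1$. The input space is finite, so a subsequence of these pairs converges as $\varepsilon\to0$. The limits are comparable, have TPRs at least $t_0$ and $t_1$, and have risks at most $C$ times those of the comparators. Set them to zero outside the ID support, extend them to a chain by linear interpolation, and apply Lemma 1. The resulting chain is within a factor $C$ of both comparators at TPRs exactly $t_0$ and $t_1$, which Appendix C rules out. ∎
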